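\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\p}{\partial}
\newcommand{\pn}{\partial_{\nu}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sgn}{sgn}
\newenvironment{pr}[1][]{\par\medskip\noindent\textbf{\small Proof#1 :}\\}{\hspace*{\fill}\rule{1ex}{1ex}\par\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\title{Optimality of the logarithmic decay for the transmission Euler--Bernoulli plate and wave equation on a $C^1$-dense set of geometries}
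\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membrane surrounds an Euler--Bernoulli plate, and a Kelvin--Voigt damping acts in the plate away from the interface. Hassine proved that smooth solutions lose their energy at least logarithmically. Can a favorable geometry give more? We show, in every dimension $n\geq2$, that no geometric assumption stable under $C^1$ perturbations can. Every smooth configuration has arbitrarily $C^1$-small deformations, supported near two points, for which the logarithmic rate is a lower bound for the uniform decay of smooth solutions. This holds at all times and for every bounded damping vanishing near the interface. In particular the logarithmic rate can be exact under the geometric control condition. The proof constructs exponentially accurate quasimodes trapped by total reflection on the plate.
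\end{abstract}

\section{Introduction}
A Kelvin--Voigt damping dissipates energy only where the viscoelastic material is placed. When it lies in one component of a composite structure, the other component has to send its energy through the interface. The decay then depends both on the geometry and on what the interface lets through.

For the wave equation with viscous damping, the geometric control condition gives exponential decay~\cite{BLR}. The same condition gives exponential decay for a suitably regular Kelvin--Voigt damping~\cite{BS}, and polynomial decay for a wave equation coupled to a heat equation through an interface~\cite{D}. For plate--wave transmission problems, exponential stability is obtained in~\cite{AN} when both components are damped. In the models of~\cite{BDHKN,GWZ} only the plate is damped; exponential stability fails, and polynomial decay is proved under suitable assumptions. The one-dimensional problem with a local Kelvin--Voigt damping also decays polynomially~\cite{Ha2}.

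In higher dimension, with a damping located away from the interface, Hassine~\cite{Ha} obtained a logarithmic decay without any geometric assumption. The results above suggest that geometric control should improve this rate. We show that it does not.

Here is the system. A \emph{configuration} is a pair of bounded domains $\Omega_1\Subset\Omega\subset\R^n$, $n\geq2$, with smooth connected boundaries $S=\p\Omega_1$ and $\Gamma=\p\Omega$. We put $\Omega_2=\Omega\setminus\overline\Omega_1$ and denote by $\nu$ the outward normal. For $0\leq a\in L^\infty(\Omega_1)$ consider
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\p_t^2u_1+\Delta(\Delta u_1+a\Delta\p_tu_1)=0&\text{in }\Omega_1\times]0,+\infty[,\\
\p_t^2u_2-\Delta u_2=0&\text{in }\Omega_2\times]0,+\infty[,\\
u_1=u_2,\quad\pn u_1=0,\quad\pn\Delta u_1+\pn u_2=0&\text{on }S\times]0,+\infty[,\\
u_2=0&\text{on }\Gamma\times]0,+\infty[.
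\end{array}\right.
\end{equation}
If $a$ does not vanish near $S$, the system is understood in the variational sense of Section~\ref{s2}. The energy is
\[
E(t)=\frac12\int_{\Omega_1}\big(|\p_tu_1|^2+|\Delta u_1|^2\big)\ud x+\frac12\int_{\Omega_2}\big(|\p_tu_2|^2+|\nabla u_2|^2\big)\ud x .
\]
Let $\A$ be the generator of~\eqref{sys} in the energy space. For an integer $k\geq1$, the quantity
\[
\mathcal E_k(t)=\|\e^{t\A}(\id-\A)^{-k}\|^2
\]
is comparable to the supremum of $E(t)$ over the unit ball of $\mathcal D(\A^k)$. By~\cite[Theorem 1.1]{Ha}, if $a$ vanishes near $S$ and is bounded below by a positive constant on a nonempty open set, then
\begin{equation}\label{upper}
\mathcal E_k(t)\leq C(\ln(2+t))^{-2k}.
\end{equation}
This is deduced from the estimate $\|(\A-i\mu)^{-1}\|\leq C\e^{C|\mu|}$.

We call a configuration \emph{saturating} if, for every $0\leq a\in L^\infty(\Omega_1)$ vanishing near $S$ and every $k\geq1$, there is $c>0$ such that
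\begin{equation}\label{lower}
\mathcal E_k(t)\geq c(\ln(2+t))^{-2k},\qquad\forall\,t\geq0 .
\end{equation}
The main theorem says that such configurations lie arbitrarily close to any given one.

\begin{thm}\label{t1}
Let a configuration be given, and let $x_S\in S$ and $x_\Gamma\in\Gamma$ realize the distance from $S$ to $\Gamma$. Near these points, write the two surfaces as graphs over their tangent planes. There is $C>0$ such that, for every small $\theta>0$, one obtains a saturating configuration by adding to each graph a smooth function $\psi$ with
\[
\operatorname{supp}\psi\subset\{|x'|\leq C\theta\},\qquad|\p^\gamma\psi|\leq C\theta^{2-|\gamma|}\quad(|\gamma|\leq2).
\]
For this configuration there are frequencies $\mu_m\asymp2^m$ such that, for each $a$ as in~\eqref{lower}, one has $\|(\A-i\mu_m)^{-1}\|\geq\e^{c\mu_m}$ for some $c>0$ and all large $m$.
\end{thm}

Here the norm of the resolvent is taken to be $+\infty$ on the spectrum. Saturating configurations are thus dense in $C^{1,\alpha}$ for every $\alpha<1$. Hence~\eqref{upper} cannot be improved on any nonempty $C^1$-open class of configurations, however large the damping and however close to $S$ its support.

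Geometric control defines such a class. We call \emph{ray} of a smooth bounded domain $\Omega$ a Lipschitz curve $x:\R\to\overline\Omega$ such that $|\dot x|=1$ a.e.\ and $\ddot x=-\nu(x)\mathfrak m$, where $\mathfrak m$ is a nonnegative Radon measure carried by $\{t:x(t)\in\p\Omega\}$. This includes the reflected, diffractive and gliding rays of~\cite{BLR}. An open set $\omega$ \emph{controls} $\Omega$ if every ray meets $\omega$. By Lemma~\ref{compact} below, it then does so within a uniform time.

\begin{thm}\label{t2}
For every $n\geq2$ there are a saturating configuration and an open set $\omega\Subset\Omega_1$ which controls both $\Omega$ and $\Omega_1$. In particular $\mathcal E_k(t)\asymp(\ln(2+t))^{-2k}$ for every nonnegative $a\in C_c^\infty(\Omega_1)$ with $a\geq1$ on $\omega$.
\end{thm}

The obstruction persists for dampings which are positive in the whole plate but flat at the interface.

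\begin{thm}\label{t3}
Take one of the configurations constructed for Theorems~\ref{t1} and~\ref{t2}, and let $0\leq a\in L^\infty(\Omega_1)$.
\begin{enumerate}
\item If $a(x)\leq C\exp(-\dist(x,S)^{-p})$ with $p>0$, then $\mathcal E_k(t)\geq c(\ln(2+t))^{-2k(1+1/p)}$.
\item If $a(x)\leq C_N\dist(x,S)^N$ for every $N$, then $\mathcal E_k(t)\geq c_s(1+t)^{-s}$ for every $s>0$.
\end{enumerate}
\end{thm}

We do not claim that every configuration is saturating, nor density in $C^2$. None of our lower bounds relies on~\eqref{upper}.

The closest earlier examples known to us rest on a symmetry or on an exact separation of variables. Lebeau~\cite{Leb} used surfaces of revolution. The bouncing ball modes of an ellipse~\cite{KR} give exponentially accurate quasimodes in~\cite[Theorem 2.8]{BCGLL}, and Burq~\cite[Appendix B]{Bur} used them to show that the logarithmic rate is optimal for the wave equation with Kelvin--Voigt damping. In these damped examples geometric control fails. Trapping by total reflection between two second order media is treated in~\cite{PV} with an error $O(\mu^{-\infty})$, and in~\cite{F} with exponential concentration under rotational symmetry. The classical construction for a stable resonator with several mirrors~\cite{BB} also gives an error $O(\mu^{-\infty})$, which is not enough for~\eqref{lower}.

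\subsection*{The method of analysis}
At frequency $\mu$ the wave number is $\mu$ in the membrane and $\mu^{1/2}$ in the plate. A wave reaching $S$ at any fixed nonzero angle of incidence is therefore totally reflected. We flatten $S$ near $x_S$ and place spheroidal mirrors near $x_\Gamma$, so as to trap a beam whose incidence is small but never zero. The beam has the shape of a V if $n=2$, and it turns around the normal if $n\geq3$. The choice of spheroids comes from~\cite{KR,BCGLL}.

The plate is not a Dirichlet wall. It adds a phase of size $\mu^{-2}$ which depends on the direction. This couples the spheroidal modes and is far larger than the error $\e^{-c\mu}$ that we need. We show that the coupling decays exponentially with the difference of the mode numbers (Lemma~\ref{calc}). For almost every position of the mirrors, the high modes do not resonate with the lowest one (Lemma~\ref{nonres}). A signature argument then handles all the resonances among the low modes (Lemma~\ref{solve}). We use Agmon and double well estimates as in~\cite{HS}, commutator bounds in the manner of~\cite{N}, and the exclusion of resonant parameters familiar from localization theory~\cite{FS}.

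Section~\ref{s2} defines the semigroup and reduces the problem to undamped quasimodes. Section~\ref{s3} describes the deformation and derives Theorem~\ref{t2} from Theorem~\ref{t1}. Section~\ref{s4} studies the spheroidal modes. Section~\ref{s5} constructs the quasimodes and proves Theorems~\ref{t1} and~\ref{t3}.

\section{Existence, uniqueness and quasimodes}\label{s2}
Let $H=L^2(\Omega_1)\times L^2(\Omega_2)$ and
\[
X=\{u\in H^2(\Omega_1)\times H^1(\Omega_2):\ u_1=u_2\text{ and }\pn u_1=0\text{ on }S,\ u_2=0\text{ on }\Gamma\}.
\]
By~\cite[Lemma 2.1]{Ha} and regularity for the Neumann problem, $X$ is a Hilbert space for $\|u\|_X^2=\|\Delta u_1\|^2+\|\nabla u_2\|^2$. On $\mathcal H=X\times H$ we set $\A(u,v)=(v,g)$ whenever $u,v\in X$, $g\in H$ and
\[
\langle g,\varphi\rangle_H=-\langle u,\varphi\rangle_X-\int_{\Omega_1}a\,\Delta v_1\,\overline{\Delta\varphi_1}\ud x,\qquad\forall\,\varphi\in X.
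\]
This operator is dissipative, and $\id-\A$ is onto by the Lax--Milgram lemma. It therefore generates a contraction semigroup. If $a$ vanishes near $S$, Green's formula identifies it with the operator of~\cite{Ha}. We write $\A_0$ for the operator with $a=0$.

\begin{lem}\label{red}
Let $\mu\geq1$ and let $U=(u,v)\in\mathcal D(\A_0)$ be a unit vector with
\[
\varepsilon:=\|(\A_0-i\mu)U\|+\mu\|\sqrt a\,\Delta v_1\|\leq1.
\]
Then $\|(\A-i\mu)^{-1}\|\geq1/(2\varepsilon)$ and $\mathcal E_k(t)^{1/2}\geq(2\mu)^{-k}-2(t+k)\varepsilon$.
\end{lem}
\begin{pr}
Let $U'=(u',v')=(\id-\A)^{-1}(\id-\A_0)U$. Then $U'-U=\A U'-\A_0U$, so
\[
\|U'-U\|^2=-\re\int_{\Omega_1}a\,\Delta v_1'\,\overline{\Delta(v_1'-v_1)}\ud x\leq\tfrac14\|\sqrt a\,\Delta v_1\|^2 .
\]
Hence $\|U'\|\geq1/2$, and $(\A-i\mu)U'=(\A_0-i\mu)U+(1-i\mu)(U'-U)$ has norm at most $\varepsilon$. The unit vector $\widetilde U=U'/\|U'\|$ thus satisfies $\|(\A-i\mu)\widetilde U\|\leq2\varepsilon$. Since $\e^{t\A}$ and $(\id-\A)^{-1}$ are contractions, we get
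\[
\|\e^{t\A}\widetilde U-\e^{i\mu t}\widetilde U\|\leq2t\varepsilon,\qquad\|(\id-\A)^{-k}\widetilde U-(1-i\mu)^{-k}\widetilde U\|\leq2k\varepsilon,
\]
and the lemma follows.
\end{pr}

\section{Deformation of the surfaces}\label{s3}
The segment $[x_S,x_\Gamma]$ is normal to both surfaces and its interior lies in $\Omega_2$. Choose coordinates $x=(x',x_n)$ with $x_S=0$ and $x_\Gamma=(0,d)$, $d>0$. In a small cylinder $\mathcal C=\{|x'|<r_0,\ -r_0<x_n<d+r_0\}$ we have
\[
\Omega_1=\{x_n<\varphi_S(x')\},\qquad\Omega=\{x_n<d+\varphi_\Gamma(x')\},\qquad\varphi_S,\varphi_\Gamma=O(|x'|^2).
\]
Put $x^*=(-x',x_n)$, and define the unit vector $\ee=(\ee',\ee_n)$ by
\[
\ee=(\sin\theta,\cos\theta)\quad\text{if }n=2,\qquad\ee=(0,\dots,0,1)\quad\text{if }n\geq3 .
\]
We write the points of the unit sphere $\Sp\subset\R^n$ as $\eta\ee+y$ with $y\perp\ee$, and we set
\[
\Psi_s(\eta\ee+y)=s\eta\,\ee+\sqrt{1+s^2}\,y .
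\]
Let $|L-d|\leq\theta^2$. The spheroid $\Psi_L(\Sp)$ passes through $L\ee$ with normal $\ee$. Near $x_\Gamma$ it is therefore a graph $x_n=d+\varphi_L(x')$, with $\p^\gamma\varphi_L=O(\theta^{2-|\gamma|})$ for $|x'|\leq2d\theta$ and $|\gamma|\leq2$.

Let $\chi$ be a cut-off function equal to $1$ for $|x'|\leq d/4$ and supported in $|x'|<d/2$. We replace $\varphi_S$ by $(1-\chi(x'/\theta))\varphi_S$, and we add to $\varphi_\Gamma$ the function
\[
\chi\big((x'-L\ee')/\theta\big)\big(\varphi_L(x')-\varphi_\Gamma(x')\big).
\]
If $n=2$ we also add $\chi((x'+L\ee')/\theta)(\varphi_L(-x')-\varphi_\Gamma(x'))$, whose support is disjoint from the previous one. These changes have the size required in Theorem~\ref{t1}. The number $L$ will be chosen in Section~\ref{s5}.

Let $\Upsilon=\R\ee\cup\R\ee^*$ and $\mathcal O=\{x\in\mathcal C:\dist(x,\Upsilon)<\theta d/10\}$. Above $|x'|=O(\theta)$ all the graph functions are $O(\theta^2)$. So, for small $\theta$, the deformed configuration has the following properties.
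\begin{itemize}
\item[(G1)] $\Omega_1\cap\mathcal O=\{x_n<0\}\cap\mathcal O$, and $S$ contains the disc $\{x_n=0,\ |x'|\leq\theta d/4\}$.
\item[(G2)] If $x\in\Gamma\cap\mathcal O$, then each of the points $x$ and $x^*$ either belongs to $\Psi_L(\{\eta\geq3/4\})$ or lies at distance at least $\theta d$ from $\R\ee$.
\end{itemize}

We next check that such deformations preserve geometric control.

\begin{lem}\label{compact}
Let $\rho\in C^\infty(\R^n)$ tend to $+\infty$ at infinity, with $\nabla\rho\neq0$ on $\{\rho=0\}$. Let $\rho_j$ be smooth with $\|\rho_j-\rho\|_{C^1}\to0$. If $x_j$ is a ray of $\{\rho_j<0\}$, then a subsequence converges locally uniformly to a ray of $\{\rho<0\}$. In particular, an open set which controls $\{\rho<0\}$ controls $\{\rho_j<0\}$ for large $j$.
\end{lem}
\begin{pr}
Write $\ddot x_j=-\nabla\rho_j(x_j)\mathfrak m_j$ and test against $\psi(t)\nabla\rho(x_j(t))$, with $0\leq\psi\in C_c^\infty(\R)$. Since $\nabla\rho\cdot\nabla\rho_j\geq c$ on $\{\rho_j=0\}$, the measures $\mathfrak m_j$ are locally bounded. So $\dot x_j$ is locally bounded in $BV$. Along a subsequence, $x_j$ converges locally uniformly, $\dot x_j$ almost everywhere and $\mathfrak m_j$ weakly. All the conditions defining a ray pass to the limit, and so does the property of avoiding an open set.
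\end{pr}

\begin{pr}[ of Theorem~\ref{t2}, assuming Theorem~\ref{t1}]
Let $\Theta(x)=\sum_{i=1}^n2^i\cos x_i$ and $\rho(x)=|x|^2-1+\epsilon^{3/2}\Theta(x/\epsilon)$. For small $\epsilon$, the domain $\Omega=\{\rho<0\}$ is smooth and $C^1$-close to the unit ball. We claim that no ray is contained in its boundary.

For such a ray, differentiating $\dot x\cdot\nabla\rho(x)=0$ gives $|\nabla\rho|\,\mathfrak m=\nabla^2\rho(\dot x,\dot x)\ud t$. The curve $\tilde x(s)=x(\epsilon s)/\epsilon$ then satisfies
\[
|\tilde x'|=1,\qquad|\tilde x''|\leq C\epsilon^{1/2},\qquad\nabla^2\Theta(\tilde x)(\tilde x',\tilde x')\geq-2\epsilon^{1/2}.
\]
Suppose this happens for a sequence $\epsilon\to0$. After translations by $2\pi\mathbb Z^n$, a subsequence converges to a line $x^0+sv$ on which $\Theta$ is convex and bounded, hence constant. Let $i$ be the largest index with $v_i\neq0$. The component of $\Theta(x^0+sv)$ of frequency $|v_i|$ has amplitude at least $2^i-\sum_{1\leq i'<i}2^{i'}>0$. This contradiction proves the claim.

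Fix such an $\epsilon$. For small $r>0$ the set $\omega=\{\rho<-r\}$ controls $\Omega$, since otherwise Lemma~\ref{compact} would produce a ray contained in the boundary. By the same lemma, $\omega$ controls $\Omega_1=\{\rho<-r'\}$ if $0<r'\ll r$. We apply Theorem~\ref{t1} to this configuration. The deformed domains have defining functions which converge in $C^1$ to the original ones as $\theta\to0$. So for small $\theta$ they still contain $\overline\omega$ and are controlled by $\omega$. The last assertion follows from~\eqref{upper} and~\eqref{lower}.
\end{pr}

\section{Estimates for the spheroidal modes}\label{s4}
From now on $\theta$ is fixed. We also fix $\tau>0$, small in terms of $\theta$ and of the original configuration, and put $\delta=\tau^{3/2}$. The large parameter is $\Lambda$, and
\[
|\mu/\Lambda-1|\leq\tau,\qquad h=1/\mu .
\]
All statements hold for $\Lambda$ large in terms of $\tau$. The constants in $O(\cdot)$ do not depend on $\tau$. The constants $c,C>0$ may depend on $\tau$, but not on $\Lambda$, $\mu$, $L$ or the mode considered. A quantity is \emph{negligible} if it is bounded by $C\e^{-c\Lambda}$.

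We shall use the following consequence of the interpolation inequalities. Suppose that a family of functions is negligible in $L^2$ of an open set, and that its derivatives of each order grow at most polynomially in $\Lambda$. Then it is negligible with all its derivatives on compact subsets.

Consider on the sphere the operator
\[
P=-h^2\Delta_\Sp+|y|^2 .
\]
For a real homogeneous harmonic polynomial $q(y)$ of degree $l$, let $\Ls_q^+$ (resp.\ $\Ls_q^-$) be the space of functions $g(\eta)q(y)\in L^2(\Sp)$ with $g$ even (resp.\ odd). These spaces are invariant under $P$. If $n=2$, we identify $y$ with its coordinate along $(\cos\theta,-\sin\theta)$. We use the following data:
\[
\begin{array}{c|c|c|c|c|c}
&q&\Ls&z&\varrho&\lambda_*\\\hline
n=2&1\text{ and }y&\Ls_1^+\oplus\Ls_y^+&y&\sqrt\tau&0\\
n\geq3&\re(y_1+iy_2)^l,\ \ l=2\lceil\tau\Lambda/2\rceil&\Ls_q^+&|y|^2-\tau&\tau/2&2\tau
\end{array}
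\]
Multiplication by $z$ preserves $\Ls$. The directions of our beam will lie in
\[
\Sigma=\{\eta>0,\ |z|<\varrho/2\}\subset\{|y|<2\sqrt\tau\}.
\]

Let $\ell=l(l+n-3)$. On $\Ls_q^\pm$, the quadratic form of $P$ is the sum of the kinetic energy along the meridians and of the potential $W=|y|^2+h^2\ell/|y|^2$. We have
\begin{equation}\label{pot}
W=z^2\quad(n=2),\qquad W=(1+O(\tau))\Big(2\tau+\frac{z^2}{|y|^2}\Big)\quad(n\geq3).
\end{equation}
Thus $W\geq\lambda_*+4\delta$ where $|z|\geq\varrho/4$. Using test functions supported in $|z|\leq\tau^2$, we also see that the lowest eigenvalue of $P$ on $\Ls$ is $\lambda_*+O(\tau^2)$.

The spaces $\Ls_q^\pm$ have orthonormal bases of spherical harmonics $g_i(\eta)q(y)$ of degree $i+l$, with $i$ even or odd. The $g_i$ are normalized Gegenbauer polynomials of parameter $l'=l+(n-2)/2$. They satisfy $\eta g_i=\beta_{i+1}g_{i+1}+\beta_ig_{i-1}$, where $\beta_0=0$ and
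\begin{equation}\label{beta}
1\geq\beta_i^2=\frac{i(i+2l'-1)}{4(i+l')(i+l'-1)}\geq\frac{i}{4(i+l+n)}\qquad(i\geq1),
\end{equation}
with $\beta_1^2=1/2$ if $l'=0$. In these bases $P$ is tridiagonal, with nonzero off-diagonal entries $-\beta_{i+1}\beta_{i+2}$. Its eigenvalues on each $\Ls_q^\pm$ are therefore simple, hence smooth in $\mu$.

Denote by $\lambda_j(\mu)$ the eigenvalue branches on $\Ls$, with $\lambda_0$ the lowest at $\mu=\Lambda$. Let $Y_j$ be real normalized eigenfunctions, continuous in $\mu$, each lying in one space $\Ls_q^+$. We have
\begin{equation}\label{hf}
\p_\mu(\mu^2\lambda_j)=2\mu\,\||y|Y_j\|^2\in[0,2\mu\lambda_j],
\end{equation}
so $\lambda_j(\mu)=(1+O(\tau))\lambda_j(\Lambda)$. Put
\[
J=\{j:\lambda_j(\Lambda)\leq\lambda_*+\delta\},\qquad F=\operatorname{span}\{Y_j:j\in J\},
\]
and let $\Pi$ be the orthogonal projector on $F$. Since $P\geq-h^2\Delta_\Sp$, the min-max principle gives $\#J\leq\Lambda$. Since $\tau^2\ll\delta$, we have
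\begin{equation}\label{split}
P\leq\lambda_*+2\delta\leq3\tau\ \text{ on }F,\qquad P\geq\lambda_*+3\delta/4\ \text{ on }\Ls\ominus F .
\end{equation}

\begin{lem}\label{agmon}
Let $j\in J$ and $Y_j\in\Ls_q^+$. Then $Y_j$ is negligible in $L^2(\{|z|\geq\varrho/2\})$. Moreover there is a real eigenfunction $Y_j^-\in\Ls_q^-$, with eigenvalue $\lambda_j^-$, such that $\lambda_j^--\lambda_j$ and $\|Y_j^--\sgn(\eta)Y_j\|$ are negligible.
\end{lem}
\begin{pr}
If $\psi$ is a smooth function of $|y|^2$, Agmon's identity gives
\[
\int_\Sp(W-\lambda_j-|\nabla\psi|^2)\,\e^{2\psi/h}Y_j^2\leq0 .
\]
Take $\psi$ equal to $0$ for $|z|\leq\varrho/4$ and to a positive constant for $|z|\geq\varrho/2$, with $|\nabla\psi|^2\leq\delta$. This proves the first assertion.

Next take $\psi=0$ for $|y|\leq1/4$ and $\psi=c_0$ for $|y|\geq1/2$, with $|\nabla\psi|^2\leq1/32$. Here $c_0>0$ is an absolute constant. We obtain $\|Y_j\|_{L^2(|y|\geq1/2)}\leq C\e^{-c_0/h}$. Caccioppoli's inequality gives the same bound for $h\nabla Y_j$ on $|y|\geq3/4$. If $\varsigma(\eta)$ is smooth, odd and equal to $1$ for $\eta\geq1/2$, it follows that
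\begin{equation}\label{odd}
\|(P-\lambda_j)\varsigma Y_j\|\leq C\e^{-c_0/h}.
\end{equation}

We now bound from below the distance $g$ between two distinct eigenvalues $\lambda,\lambda'\leq4\tau$ of $P$ on $\Ls_q^-$. Choose a unit combination $v=\sum v_ig_iq$ of the two eigenfunctions with $v_1=0$. Then $\|(P-\lambda)v\|\leq g$. Since $\langle Pv,v\rangle\leq4\tau$, the degrees $i+l\leq N:=3\sqrt\tau/h$ carry at least half of $\|v\|^2$. For these degrees the diagonal entries of $P-\lambda$ are bounded by $2$, so
\[
\beta_{i+1}\beta_{i+2}|v_{i+2}|\leq g+2|v_i|+|v_{i-2}| .
\]
By induction and~\eqref{beta}, for $i+l\leq N$,
\[
|v_i|\leq g\prod_{i'=1}^i\frac2{\beta_{i'}}\leq g\,4^i\binom{i+l+n}{i}^{1/2}\leq Cg\,6^N .
\]
Hence $g\geq\e^{-2N}=\e^{-6\sqrt\tau/h}$ for large $\Lambda$.

We may assume $6\sqrt\tau<c_0/2$. By~\eqref{odd}, one eigenvalue $\lambda_j^-$ on $\Ls_q^-$ lies within $C\e^{-c_0/h}$ of $\lambda_j$. All the others are at distance at least $\frac12\e^{-c_0/2h}$ from $\lambda_j$. We take for $Y_j^-$ the projection of $\varsigma Y_j$ on the eigenspace of $\lambda_j^-$.
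\end{pr}

The next lemma controls the coupling of the modes by an analytic function of the direction. On $F$ we define
\[
Z=\Pi z\Pi,\qquad\|f\|_*=\|f\|+\|\e^{\epsilon(P-\lambda_*-\delta/4)/h}f\| .
\]

\begin{lem}\label{calc}
There is $\epsilon>0$, independent of $\Lambda$, such that for every bounded holomorphic function $\phi$ on the disc $\{|z|<\varrho\}$ and every $f\in F$,
\[
\|\phi(Z)f\|_*\leq2\|\phi\|_\infty\|f\|_*,\qquad\|\phi(z)f-\phi(Z)f\|_{L^2(\Sigma)}\leq C\e^{-c\Lambda}\|\phi\|_\infty\|f\|_* .
\]
\end{lem}
\begin{pr}
Let $f\in F$ be a unit vector. If $n=2$, then $\|zf\|^2\leq2\delta$ by~\eqref{pot} and~\eqref{split}. If $n\geq3$, they give $|\langle zf,f\rangle|\leq\|zf/|y|\|\,\||y|f\|\leq\sqrt{3\delta}\sqrt{3\tau}$. In both cases $\|Z\|\leq\varrho/4$ for small $\tau$.

Write $\ad B=h^{-1}[P,B]$. We claim that, with $C_1\geq3$ depending only on $n$,
\begin{equation}\label{ad}
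\|(\ad^Nz)\Pi\|\leq C_1^NN!,\qquad1\leq N\leq1/h .
\end{equation}
In the coordinates $\xi=(y,\eta)$, call \emph{letters} the operators $\xi_i$ and $h(\xi_i\p_{i'}-\xi_{i'}\p_i)$, $i<i'$, and call \emph{words} their products. The commutator of two letters is $0$ or $\pm h$ times a letter, and $P$ is a signed sum of at most $n^2$ squares of letters. So $\ad$ maps a word of length $N$ to a signed sum of at most $2n^2N$ words of length $N+1$.

Let $A_N$ be the largest norm of $\mathsf w\Pi$ over the words $\mathsf w$ of length $N$. Every letter $\mathsf g$ satisfies $\|\mathsf gv\|^2\leq\langle(P+1)v,v\rangle$. Apply this to $v=\mathsf wf$ with $\mathsf w$ of length $N-1$, and use $Pv=\mathsf wPf+h(\ad\mathsf w)f$. We get
\[
A_N^2\leq A_{N-1}(2A_{N-1}+2n^2hNA_N),\quad\text{hence}\quad A_N\leq(2+2n^2hN)A_{N-1}.
\]
Now $\ad^Nz$ is a signed sum of at most $n(2n^2)^N(N+1)!$ words of length at most $N+2$. This proves~\eqref{ad}.

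For $N>1/h$ we have directly $\|\ad^NZ\|\leq h^{-N}\leq3^NN!$. So $\|\ad^NZ\|\leq C_1^NN!$ for all $N\geq1$, and for small $\epsilon$
\[
\|\e^{\epsilon P/h}Z\e^{-\epsilon P/h}\|\leq\varrho/4+\sum_{N\geq1}(C_1\epsilon)^N\leq\varrho/2 .
\]
Thus $\|Zf\|_*\leq(\varrho/2)\|f\|_*$. Cauchy's inequalities give the first assertion.

We next show that
\begin{equation}\label{leak}
\|(\id-\Pi)zf\|\leq C\e^{-c\Lambda}\|f\|_*,\qquad f\in F.
\end{equation}
Let $\Pi'\leq\Pi$ be the projector on the eigenvalues at most $\lambda_*+\delta/2$. Then $\|f-\Pi'f\|\leq\e^{-\epsilon\delta/4h}\|f\|_*$. The operator $B=(\id-\Pi)z\Pi'$ connects two spectral subspaces of $P$ separated by $\delta/4$. Therefore
\[
B=\int_0^\infty\e^{-sP/h}(\ad B)\e^{sP/h}\ud s,\qquad\|B\|\leq\frac{4h}\delta\|\ad B\|.
\]
The same applies to each $\ad^NB$, so~\eqref{ad} gives $\|B\|\leq(4C_1hN/\delta)^N$. The choice $N=\lfloor\delta/(8C_1h)\rfloor$ proves~\eqref{leak}.

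Finally $z^Nf-Z^Nf=\sum_{i=1}^Nz^{i-1}(\id-\Pi)zZ^{N-i}f$. By~\eqref{leak}, its norm in $L^2(\Sigma)$ is at most $CN(\varrho/2)^{N-1}\e^{-c\Lambda}\|f\|_*$. Summing the Taylor series of $\phi$ gives the second assertion.
\end{pr}

We turn to the variable $s$. For $j\in J$ let
\[
\kappa_j=\frac{\int_\Sigma\eta Y_j^2}{\int_\Sigma\eta^{-1}Y_j^2}\in[1/4,1],\qquad Q_j(s)=1-\frac{\lambda_j}{1+s^2}+\frac{h^2\ell}{(1+s^2)^2},
\]
where $l$ and $\ell$ are those of the space containing $Y_j$. Let $R_j$ be the solution of
\begin{equation}\label{ode}
R''+\frac{(n-1)s}{1+s^2}R'+\mu^2Q_jR=0
\end{equation}
with $R_j(0)=i^l$ and $R_j'(0)=i^{l+1}\mu\kappa_j$. It depends continuously on $\mu$.

\begin{lem}\label{phase}
On $[0,2d]$, the quantity $|R|+h|R'|$ is comparable to its initial value for every solution of~\eqref{ode}. We have $\im R_j(s)=r_j\sin\Phi_j(\mu,s)$, where $c\leq r_j\leq C$ and $\Phi_j$ is a smooth function with
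\begin{equation}\label{dphi}
\p_s\Phi_j=\mu\Big(1-\frac{\lambda_j}{2(1+s^2)}+O(\tau^2)\Big),\qquad\p_\mu\Phi_j=s+O(\tau^2).
\end{equation}
Moreover $\re R_j\cos\Phi_j\geq c$ whenever $|\sin\Phi_j|\leq c$, for some small $c$.
\end{lem}
\begin{pr}
We omit the index $j$ and first prove that
\begin{equation}\label{virial}
\||y|Y\|^2=\lambda/2+O(\tau^2).
\end{equation}
Multiplying $PY=\lambda Y$ by $|y|^2Y$ gives
\[
\int_\Sp|y|^2(h^2|\nabla Y|^2+|y|^2Y^2)\leq\lambda^2+O(h^2)=O(\tau^2).
\]
Let $\psi=|y|^2/2$. Multiplying by $2\nabla\psi\cdot\nabla Y+(\Delta_\Sp\psi)Y$ gives the virial identity
\[
h^2\int_\Sp\nabla^2\psi(\nabla Y,\nabla Y)=\int_\Sp\eta^2|y|^2Y^2+\frac{h^2}4\int_\Sp(\Delta_\Sp^2\psi)Y^2 .
\]
Here $\nabla^2\psi=\eta^2\id-\nabla\eta\otimes\nabla\eta=\id+O(|y|^2)$. Hence $h^2\|\nabla Y\|^2=\||y|Y\|^2+O(\tau^2)$, which is~\eqref{virial}.

Set $R=(1+s^2)^{-(n-1)/4}Q^{-1/4}w$, and let a dot denote $Q^{-1/2}\p_s$. Then~\eqref{ode} becomes $\ddot w+(\mu^2-V)w=0$, where $V$ is a smooth function of $(s,\lambda,h^2\ell)$. In particular $V=O(1)$, and $\p_\mu V$ and $\p_\mu Q$ are $O(h)$. Gronwall's lemma applied to $|w|^2+h^2|\dot w|^2$ gives the first assertion.

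For $R=R_j$, write $\im w=r\sin\Phi$ and $\im\dot w=\mu r\cos\Phi$. Then $c\leq r\leq C$ and
\[
\Phi(\mu,0)=l\pi/2,\qquad\p_s\Phi=\sqrt Q\,(\mu-hV\sin^2\Phi).
\]
This gives the first formula in~\eqref{dphi}. By~\eqref{hf} and~\eqref{virial},
\[
\p_\mu(\mu\sqrt Q)=Q^{-1/2}\Big(1-\frac{\||y|Y\|^2}{1+s^2}\Big)=1+O(\tau^2).
\]
So $\p_s\p_\mu\Phi=1+O(\tau^2)+O(h)\p_\mu\Phi$, and the second formula follows. The last assertion comes from the constancy of the Wronskian, which reads $r(\re w\cos\Phi-h\re\dot w\sin\Phi)=\kappa$.
\end{pr}

For $f\in L^2(\Sigma)$ we define a solution of the Helmholtz equation in $\R^n$ by
\[
\U f(x)=\int_\Sigma\e^{i\mu x\cdot\xi}f(\xi)\ud\xi .
\]

\begin{lem}\label{beam}
Let $j\in J$.
\begin{enumerate}
\item $\U Y_j$ is negligible with all its derivatives on $\{x\in\overline{\mathcal C}:\dist(x,\R\ee)\geq\theta d/40\}$.
\item There is a real number $\alpha_j$ such that $(\U Y_j)\circ\Psi_s-\alpha_jR_j(s)Y_j$ is negligible in $L^2(\{\eta>0\})$, uniformly for $0\leq s\leq2d$.
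\end{enumerate}
\end{lem}
\begin{pr}
Let $K_s$ be the operator on $L^2(\Sp)$ with kernel $\e^{i\mu\vartheta}$, where $\vartheta=\Psi_s(\sigma)\cdot\xi$. The phase $\vartheta$ is symmetric in $(\sigma,\xi)$, and so is
\[
P_\xi\e^{i\mu\vartheta}=\big(s^2+|y(\sigma)|^2+|y(\xi)|^2-\vartheta^2+i(n-1)h\vartheta\big)\e^{i\mu\vartheta}.
\]
Thus $K_s$ commutes with $P$; this is the classical integral equation of the spheroidal functions. By the Funk--Hecke formula in $y$ and parity in $\eta$, the operator $K_s$ preserves $\Ls_q^\pm$. Since the eigenvalues are simple,
\[
K_sY_j=\rho^+(s)Y_j,\qquad K_sY_j^-=\rho^-(s)Y_j^-,
\]
where $\rho^+$ is even, $\rho^-$ is odd and $|\rho^\pm|\leq|\Sp|$. By Lemma~\ref{agmon}, up to a negligible error in $L^2(\Sp)$,
\begin{equation}\label{sep}
(\U Y_j)\circ\Psi_s=K_s(\mathbf 1_\Sigma Y_j)\simeq\tfrac12\big(\rho^+(s)Y_j+\rho^-(s)Y_j^-\big).
\end{equation}

The right side is negligible in $L^2(\{|y|>2\sqrt\tau\})$. By interpolation the left side is negligible pointwise for $|y|\geq3\sqrt\tau$, uniformly for bounded $s$. Every $x\in\R^n$ can be written $\Psi_s(\sigma)$ with $0\leq s\leq|x|$, and then $|y(\sigma)|=\dist(x,\R\ee)/\sqrt{1+s^2}$. For small $\tau$, the function $\U Y_j$ is therefore negligible on a fixed neighborhood of the set in the first assertion. Interpolation in $x$ gives the derivatives.

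In the coordinates $x=\Psi_s(\sigma)$, on functions with values in $\Ls_q^\pm$,
\[
(s^2+\eta^2)(\Delta+\mu^2)=(1+s^2)\p_s^2+(n-1)s\p_s+\mu^2(1+s^2-P)+\frac\ell{1+s^2}.
\]
So $\rho^+$ solves~\eqref{ode}, and $\rho^-$ solves it with $\lambda_j^-$ in place of $\lambda_j$. Since $Y_j$ is real and has parity $(-1)^l$ in $y$, the number $\alpha_j=i^{-l}\rho^+(0)/2$ is real.

From $\p_sK_s|_{s=0}=i\mu\,\eta K_0\eta$ we get $(\rho^-)'(0)Y_j^-=i\mu\,\eta K_0(\eta Y_j^-)$. Multiply by $Y_j/\eta$ and integrate over $\{|z|<\varrho/2\}$. By Lemma~\ref{agmon} and the symmetry of the kernel, up to a negligible error,
\[
(\rho^-)'(0)\int_\Sigma\eta^{-1}Y_j^2\simeq i\mu\,\rho^+(0)\int_\Sigma\eta Y_j^2 .
\]
Hence $\frac12(\rho^++\rho^-)-\alpha_jR_j$ has negligible Cauchy data, and it solves~\eqref{ode} with a negligible source. It is negligible by Lemma~\ref{phase} and Duhamel's formula. Since $Y_j^--Y_j$ is negligible on $\{\eta>0\}$, the second assertion follows from~\eqref{sep}.
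\end{pr}

\section{Resolvent estimate}\label{s5}
We first solve the transmission problem exactly across the hyperplane $x_n=0$. For $\xi=(\xi',\xi_n)\in\Sigma$ we have
\[
\begin{array}{lll}
\xi'=\sqrt{1-z^2}\sin\theta+z\cos\theta,&\xi_n=\sqrt{1-z^2}\cos\theta-z\sin\theta&(n=2),\\[2pt]
|\xi'|^2=\tau+z,&\xi_n=\sqrt{1-\tau-z}&(n\geq3).
\end{array}
\]
So $|\xi'|^2$ and $\xi_n$ extend to bounded holomorphic functions on the disc $|z|<\varrho$. Since $\sqrt\tau\ll\theta$, the first has real part at least $c$ there. For $x_n\leq0$ put
\[
\gamma_\pm=\mu(|\xi'|^2\pm h)^{1/2},\qquad\phi_{x_n}=\xi_n\Big(\frac{\e^{\gamma_-x_n}}{\gamma_-}-\frac{\e^{\gamma_+x_n}}{\gamma_+}\Big),\qquad b=\frac{\phi_0}2 .
\]
These functions are holomorphic on the disc and real for real $z$. On the disc they satisfy
\begin{equation}\label{symb}
|b|\leq Ch^2,\qquad|\p_{x_n}^N\phi_{x_n}|\leq C_N\mu^N\e^{-c\mu|x_n|}.
\end{equation}
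For real $f\in F$ define
\begin{equation}\label{w}
\begin{aligned}
w_1(x)&=\int_\Sigma\cos(\mu x'\cdot\xi')\,\phi_{x_n}f\ud\xi=\re\U(\phi_{x_n}f)(x',0),\\
w_2(x)&=2\int_\Sigma\cos(\mu x'\cdot\xi')\big(\sin(\mu x_n\xi_n)+b\cos(\mu x_n\xi_n)\big)f\ud\xi .
\end{aligned}
\end{equation}
The Laplacian multiplies $\cos(\mu x'\cdot\xi')\e^{\gamma_\pm x_n}$ by $\pm\mu$. Hence $\Delta^2w_1=\mu^2w_1$ and $-\Delta w_2=\mu^2w_2$. On $x_n=0$ we find
\begin{equation}\label{trans}
w_1=w_2,\qquad\p_{x_n}w_1=0,\qquad-\p_{x_n}\Delta w_1=\p_{x_n}w_2=2\mu\int_\Sigma\cos(\mu x'\cdot\xi')\xi_nf\ud\xi .
\end{equation}
All the transmission conditions are thus satisfied.

It remains to impose the Dirichlet condition on the mirrors. We have
\[
w_2(x)=B(x)+B(x^*),\qquad B=\im\U((1+ib)f).
\]
Let $T=b(Z)$. Its matrix in the basis $(Y_j)$ is real, symmetric and continuous in $\mu$. By~\eqref{symb} and Lemma~\ref{calc}, its norm is at most $C\Lambda^{-2}$ for both $\|\cdot\|$ and $\|\cdot\|_*$. Suppose that $\|f\|_*$ is bounded and that the coefficients of $f$ satisfy
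\begin{equation}\label{matrix}
\im R_j(L)\,f_j+\re R_j(L)\,(Tf)_j=0,\qquad j\in J .
\end{equation}
Then Lemmas~\ref{calc} and~\ref{beam} show that $B\circ\Psi_L$ is negligible in $L^2(\{\eta>0\})$.

To solve~\eqref{matrix} we choose $L$ in the interval $I=\{|L-d|\leq\tau d/4\}$; we may assume $\tau d/4\leq\theta^2$. Take an integer $N_0$ with $|\Phi_0(\Lambda,d)-N_0\pi|\leq\pi$. By~\eqref{dphi}, for $L\in I$ we have $|\Phi_0(\Lambda,L)-N_0\pi|\leq\tau d\Lambda/3$ and $\p_\mu\Phi_0\geq3d/4$. There is therefore a smooth function $\mu_\Lambda(L)$ on $I$ with
\[
\Phi_0(\mu_\Lambda(L),L)=N_0\pi,\qquad|\mu_\Lambda(L)/\Lambda-1|\leq\tau/2 .
\]
We call $j\in J$ \emph{high} if $\lambda_j(\Lambda)>\lambda_*+\delta/5$, and \emph{low} otherwise.

\begin{lem}\label{nonres}
For almost every $L\in I$, for all large $m$ and $\Lambda=2^m$, every high $j$ satisfies
\[
|\sin\Phi_j(\mu_\Lambda(L),L)|>\Lambda^{-3/2}.
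\]
\end{lem}
\begin{pr}
By~\eqref{dphi},
\[
\frac{\mathrm d}{\mathrm dL}\Phi_j(\mu_\Lambda(L),L)=\p_s\Phi_j-\frac{\p_\mu\Phi_j}{\p_\mu\Phi_0}\,\p_s\Phi_0=-\mu_\Lambda\Big(\frac{\lambda_j-\lambda_0}{2(1+L^2)}+O(\tau^2)\Big).
\]
For high $j$ we have $\lambda_j-\lambda_0\geq\delta/6\gg\tau^2$, so this derivative lies in $[-C\Lambda,-c\Lambda]$. For a given $j$, the inequality therefore fails on at most $C\Lambda$ intervals, each of length at most $C\Lambda^{-5/2}$. Since $\#J\leq\Lambda$, the exceptional set has measure at most $C\Lambda^{-1/2}$. We conclude by the Borel--Cantelli lemma.
\end{pr}

We fix such an $L$. This determines the deformed configuration, independently of $a$.

\begin{lem}\label{solve}
For all large $m$ and $\Lambda=2^m$, there are $\mu$ with $|\mu-\mu_\Lambda(L)|\leq\Lambda^{-7/4}$ and a real solution $f\in F$ of~\eqref{matrix} with $\|f\|=1$ and $\|f\|_*\leq4$.
\end{lem}
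\begin{pr}
Let $J_0=\{j\in J:|\sin\Phi_j(\mu_\Lambda,L)|\leq\Lambda^{-3/2}\}$. Let $F_0$ be the span of the corresponding $Y_j$, and $\Pi_0$ the projector on $F_0$. The set $J_0$ contains $0$, and all its elements are low. Thus $P\leq\lambda_*+\delta/4$ on $F_0$, and $\|g\|_*\leq2\|g\|$ for $g\in F_0$.

Let $|\mu-\mu_\Lambda|\leq\Lambda^{-7/4}$. Each $\Phi_j$ then varies by at most $C\Lambda^{-7/4}$. Let $G$ be the diagonal matrix with entries $\re R_j(L)/\im R_j(L)$ for $j\notin J_0$, and $0$ for $j\in J_0$. These entries are bounded by $C\Lambda^{3/2}$, so $GT$ has norm at most $C\Lambda^{-1/2}$ for both norms.

For $g\in F_0$, the vector $f=(\id+GT)^{-1}g$ satisfies $\Pi_0f=g$ and solves~\eqref{matrix} for $j\notin J_0$. The remaining equations read $M(\mu)g=0$, where
\[
M(\mu)=\operatorname{diag}\Big(\frac{\im R_j(L)}{\re R_j(L)}\Big)_{j\in J_0}+\Pi_0T(\id+GT)^{-1}\Pi_0 .
\]
This matrix is real and continuous in $\mu$. It is symmetric because $T(\id+GT)^{-1}=T-TGT+\cdots$. Its second term has norm at most $C\Lambda^{-2}$.

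For $j\in J_0$ let $N_j\pi$ be the multiple of $\pi$ nearest to $\Phi_j(\mu_\Lambda,L)$. By Lemma~\ref{phase}, the quotient $\im R_j/\re R_j$ equals $\Phi_j-N_j\pi$ times a factor in $[c,C]$. Put
\[
J_\pm=\{j\in J_0:\pm(\Phi_j(\mu_\Lambda,L)-N_j\pi)\geq0\}.
\]
Since $\p_\mu\Phi_j\geq3d/4$ and $\Lambda^{-7/4}\gg\Lambda^{-2}$, the matrix $\pm M(\mu_\Lambda\pm\Lambda^{-7/4})$ is positive definite on the coordinate subspace of $J_\pm$. If $M(\mu)$ were invertible on the whole interval, its signature would be constant, and we would have $\#J_++\#J_-\leq\#J_0$. This is false, because $J_+\cup J_-=J_0$ and $0\in J_+\cap J_-$.

So $M(\mu)g=0$ for some $\mu$ and some real $g\neq0$. The corresponding $f$ satisfies $\|f\|_*\leq2\|g\|_*\leq4\|g\|\leq4\|f\|$, and we normalize it.
\end{pr}

We denote this frequency by $\mu_m$, so that $|2^{-m}\mu_m-1|\leq\tau$.

\begin{lem}\label{quasi}
In the deformed configuration, for all large $m$, there is a unit vector $U=(u,v)\in\mathcal D(\A_0)$ such that
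\[
\|(\A_0-i\mu_m)U\|\leq\e^{-c\mu_m},\qquad|\Delta v_1(x)|\leq\mu_m^C\,\e^{-c\mu_m\dist(x,S)}\quad(x\in\Omega_1).
\]
\end{lem}
\begin{pr}
Take $\mu=\mu_m$ and $f$ from Lemma~\ref{solve}, and define $w_1,w_2$ by~\eqref{w}. Let $\zeta$ be a smooth function equal to $1$ where $\dist(x,\Upsilon)\leq\theta d/20$ and supported where $\dist(x,\Upsilon)<\theta d/10$. Let $\zeta_1(x_n)$ be equal to $1$ near $0$ and supported in $|x_n|<\min(r_0/2,\theta d/40)$. Set
\[
\tilde u_1=\zeta\zeta_1w_1\ \text{ in }\Omega_1\cap\mathcal C,\qquad\tilde u_2=\zeta w_2\ \text{ in }\Omega_2\cap\mathcal C,
\]
and extend these functions by zero.

By Lemma~\ref{calc} and the first part of Lemma~\ref{beam}, the function $B$ is negligible with all its derivatives at the points of $\mathcal C$ whose distance to $\R\ee$ is at least $\theta d/40$. Hence so is $w_2$ on $\mathcal C\cap\operatorname{supp}\nabla\zeta$. On $\operatorname{supp}(\zeta_1\nabla\zeta)$ we have $\dist((x',0),\Upsilon)\geq\theta d/40$. The same two lemmas, applied to $\p_{x_n}^N\phi_{x_n}$, show that $w_1$ is negligible there with all its derivatives. On $\operatorname{supp}\zeta_1'$ this follows from~\eqref{symb}.

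Consequently $(\Delta^2-\mu^2)\tilde u_1$ and $(\Delta+\mu^2)\tilde u_2$ are negligible. By (G1) and~\eqref{trans}, the three transmission conditions hold up to errors negligible in every $C^N(S)$. By~\eqref{matrix} and interpolation, $B\circ\Psi_L$ is negligible with all its derivatives on $\{\eta\geq1/2\}$. With (G2), this shows that $\tilde u_2|_\Gamma$ is negligible in every $C^N(\Gamma)$.

We remove these boundary errors by subtracting polynomials in the normal variable, cut off in fixed collars of $S$ and $\Gamma$. The corrections are negligible in $C^4$. The corrected pair $\hat u$ satisfies all four boundary conditions. So $\widehat U=(\hat u,i\mu\hat u)$ belongs to $\mathcal D(\A_0)$, and $(\A_0-i\mu)\widehat U$ is negligible. On the support of $\tilde u_1$ we have $\dist(x,S)\leq|x_n|$ by (G1). Hence~\eqref{symb} gives $|\Delta\hat u_1|\leq\mu^C\e^{-c\mu\dist(x,S)}$, after decreasing $c$ to absorb the correction.

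It remains to show that $\|\widehat U\|\geq h^C$; we can then normalize. Let $\chi_1$ be a fixed cut-off function on $\Sp$, equal to $1$ for $\xi_n\geq3/4$ and supported in $\xi_n>1/2$. By Lemma~\ref{agmon}, $\chi_1f-\mathbf 1_\Sigma f$ is negligible. Regard $\chi_1f$ as a function of $\xi'\in\R^{n-1}$, and let $g$ be its even part. If $n\geq3$, then $\mathbf 1_\Sigma f$ is even in $\xi'$ because $l$ is even. If $n=2$, then $\xi'>0$ on $\Sigma$. In both cases $\|g\|\geq1/4$. Also $\|h\nabla g\|=O(\sqrt\tau)$ by~\eqref{split}.

Since $\mathrm d\xi'=\xi_n\ud\xi$, formula~\eqref{trans} shows that $\p_{x_n}w_2(x',0)$ equals $2\mu\int\e^{i\mu x'\cdot\xi'}g\ud\xi'$ up to a negligible error. By Plancherel's theorem and Chebyshev's inequality, this integral has $L^2$ norm at least $ch^{(n-1)/2}$ on a ball $|x'|\leq O(\sqrt\tau)$. For small $\tau$ we have $\zeta=1$ near this ball. At some point of it, $|\p_{x_n}w_2|\geq c\mu h^{(n-1)/2}$. As $|\nabla^2w_2|\leq C\mu^2$, half of this bound persists on a half-ball of radius $h^n$ contained in $\Omega_2$. Thus $\|\nabla\hat u_2\|\geq h^C$.
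\end{pr}

\begin{pr}[ of Theorems~\ref{t1} and~\ref{t3}]
We apply Lemma~\ref{red} to the vectors of Lemma~\ref{quasi}. The corresponding errors satisfy
\[
\varepsilon_m\leq\e^{-c\mu_m}+\mu_m^C\,\big\|\sqrt a\,\e^{-c\mu_m\dist(\cdot,S)}\big\|_{L^\infty(\Omega_1)}.
\]
If $a$ vanishes near $S$, then $\varepsilon_m\leq\e^{-c'\mu_m}$ for large $m$, which gives the resolvent bound of Theorem~\ref{t1}. Under the first assumption of Theorem~\ref{t3}, the inequality $r^{-p}+\mu r\geq\mu^{p/(p+1)}$ gives $\varepsilon_m\leq\exp(-c'\mu_m^{p/(p+1)})$.

In both cases $\varepsilon_m\leq\exp(-c'\mu_m^\sigma)$, with $\sigma=1$ or $\sigma=p/(p+1)$. For large $t$, let $m$ be the first index such that $\exp(c'\mu_m^\sigma/2)\geq t$. Since $\mu_m\asymp2^m$, we have $\mu_m\leq C(\ln t)^{1/\sigma}$. Lemma~\ref{red} then gives
\[
\mathcal E_k(t)^{1/2}\geq\tfrac12(2\mu_m)^{-k}\geq c(\ln t)^{-k/\sigma}.
\]

Under the second assumption of Theorem~\ref{t3}, we have $\varepsilon_m\leq C_N\mu_m^{-N}$ for every $N$. Choosing $\mu_m\asymp t^{s/2k}$ gives $\mathcal E_k(t)\geq c_st^{-s}$ for large $t$. Since $\mathcal E_k$ is nonincreasing, these bounds extend to all $t\geq0$ in the stated form.
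\end{pr}

\end{document}
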